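# Variance of Under-Determined Bridge Regression: A Transition at Two Features per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bridge regression with exponent $1<k<2$ is used to obtain compressed estimates when samples are scarce. In this work, the worst-case variance of the estimate is determined for Gaussian designs with $M$ samples and $D>M$ features. At a fixed noise level $\sigma\le1$, the variance per coefficient of the interpolating estimate has order $\sigma^2$ when $D/M\to\gamma>2$, and order $\sigma^{4k/(k+2)}$ when $1<\gamma<2$. Taken over all noise levels, the noise amplification is bounded above this threshold and exponentially large below it, whatever the penalty parameter. The amplification is found up to a polynomial factor throughout the critical window, where a second transition occurs at $k=4/3$.

## 1. Introduction

The variance of a least squares fit is large when the design is nearly singular. For random designs, this happens when the numbers of features and samples are close. Away from that point, the least norm solution and ridge regression are stable for every signal. Bridge regression [1] replaces the ridge penalty by $\sum_j|\alpha_j|^k$ in order to suppress uninformative coefficients. The estimate is then nonlinear in the data, and its variance depends on the signal.

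Toh, Molteni and Lin [2] studied bridge regression for compressive classification, in a primal form for over-determined systems and a dual form for under-determined systems. Their variance analysis stops at the under-determined case with $k\ne2$. In this article, we ask: *given the design, how large can the variance of the under-determined bridge estimate be?*

The main contributions are as follows:

- For every design, the worst-case noise amplification is shown to be independent of the penalty parameter. For designs in general position with $D\le2M-1$, it is also independent of $k\in(1,2)$ (Theorem 1).
- For Gaussian designs, the amplification is shown to be bounded when $D/M\to\gamma>2$. Up to a polynomial factor, it always equals
$$\binom DM^{1/(1+\kappa g)},\qquad g=\max\{D-2M+1,0\},\qquad \kappa=\min\Big\{1,\frac{2(k-1)}{2-k}\Big\}$$
(Theorem 2).
- The instability is shown to persist at noise levels that do not shrink with the dimension. For $1<\gamma<2$, the worst-case variance per coefficient has exact order $\sigma^{4k/(k+2)}$ (Theorem 3).

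Thus any departure from ridge into the range $1<k<2$ moves the threshold for uniform stability from one feature per sample to two. The unstable signals that we construct are ones which the method compresses exactly, to about $M$ nonzero coefficients.

## 2. Preliminaries

Let $X\in\mathbb R^{M\times D}$ have columns $x_j$, and let $y=X\alpha_*+\sigma\xi$ with $\xi\sim N(0,I_M)$. Fix $1<k<2$. The bridge estimate is
$$\hat\alpha_\lambda(y)=\arg\min_\alpha\ \|y-X\alpha\|^2+\lambda\|\alpha\|_k^k ,\qquad\lambda>0 .$$
When $X$ has rank $M<D$, its limit $\hat\alpha_0(y)$ minimizes $\|\alpha\|_k$ subject to $X\alpha=y$. We study these exact minimizers. The explicit dual expression in [2] differs from $\hat\alpha_0$ in general. For $X=(2,-1)$, $k=3/2$ and $y=9$, it has two positive entries, whereas $\hat\alpha_0=(4,-1)^T$.

Covariances are taken over $\xi$ with $X$ held fixed. We define the *noise gain* and the *worst-case variance* by
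$$L=\sup_{\alpha_*,\ \sigma>0}\frac{\|\operatorname{Cov}\hat\alpha_\lambda\|^{1/2}}{\sigma},\qquad 
\mathcal V(\sigma)=\sup_{\|\alpha_*\|^2\le D}\frac1D\operatorname{tr}\operatorname{Cov}\hat\alpha_0 .$$
Unmarked norms are Euclidean or operator norms.

The risk of bridge estimates and minimum norm interpolators has been studied in [3, 4, 5], among others. There the signal is fixed before the design is drawn, whereas the suprema above allow it to depend on the design. In [6], the condition $D\ge2M-1$ was used to obtain differentiability of the solution, without a quantitative bound. In [7], a non-rigorous cavity calculation gave an error of order $\sigma^{4/3}$ for basis pursuit on its recovery boundary. This agrees with our exponent as $k\to1$.

The closest work on Theorem 2 concerns phase retrieval. Shmalo [8] and, at $D=2M-1$, Häggblom [9] found the exponential rate of the least singular value among all square submatrices of a Gaussian matrix. Slightly rectangular submatrices were treated in [10]. Given Theorem 1, the exponential rate for $g=0$ follows from [8], and our second moment argument extends the one given there. For $g\ge1$ the gain depends on $k$, and the proof has to control two complementary submatrices jointly.

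**Notation.** Put $q=k/(k-1)$, $r=q-2$ and $\varphi(t)=|t|^rt$, applied elementwise. Then $\kappa=\min\{1,2/r\}$. The submatrix of columns indexed by $T$ is $X_T$, and $s(\cdot)$ is the least of the $\min(\text{rows},\text{columns})$ singular values. For $|T|=M-1$, $n_T$ is a unit normal to the columns of $X_T$. For vectors of any length, we write
$$[x]_p=\Big(\frac1D\sum_j|x_j|^p\Big)^{1/p},\qquad [x]=[x]_2,\qquad\langle x,z\rangle=\frac{x^Tz}D .$$
A *Gaussian design* has independent $N(0,1/M)$ entries, with $D/M\to\gamma\in(1,\infty)$. We put $\delta=1/\gamma$, and "whp" means with probability tending to one. The constants $c,C>0$ depend only on $k$ and $\gamma$.

## 3. Variance Analysis

We first give two lemmas on Gaussian designs, and then treat the primal and the dual forms.

### 3.1. Two lemmas on Gaussian designs

**Lemma 1.** *Whp, $\|X\|\le C$ and every nonempty $T$ satisfies*
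$$s(X_T)\ge\frac d{eD}\,4^{-D/d},\qquad d=\big||T|-M\big|+1. \tag{1}$$
*On this event, $s(X_T)$ is bounded below whenever $d/D$ is, and*
$$[h]\le C([Xh]+[h]_1)\quad\text{for all }h\in\mathbb R^D. \tag{2}$$

*Proof.* The norm bound is standard. By [11, Proposition A.3], or the $\chi^2$ tail bound when $|T|=1$,
$$P\big(s(X_T)\le\tau\big)\le(eD\tau/d)^d. \tag{3}$$
A union bound over the $2^D$ sets gives (1). For (2), which is Kashin's inequality, let $T$ index the $\lfloor M/2\rfloor$ largest $|h_j|$. Then $\|h_{T^c}\|\le\|h\|_1/\sqrt{|T|}$ and $s(X_T)\|h_T\|\le\|Xh\|+C\|h_{T^c}\|$. ∎

For a bounded nonempty set $K\subset\mathbb R^{D+1}$ and a standard Gaussian vector $\zeta$, put
$$\omega(K)=E\sup_{x\in K}\langle\zeta,x\rangle,\qquad \rho(K)=\inf_{x\in K}[x],\qquad X_\xi=(X,\ \xi/\sqrt M).$$
Gordon's escape theorem [12] states that a uniformly random subspace of codimension $m$ misses a closed subset $\Theta$ of the unit sphere whp, if $\sqrt m-E\sup_{x\in\Theta}\zeta^Tx\to\infty$. The next lemma makes this uniform over exponentially many sets. The use of nearly orthogonal copies to improve concentration is borrowed from Subag [13].

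**Lemma 2.** *Fix $R,R',\varepsilon>0$, and a deterministic family of at most $e^{R'D}$ sets $K$ on which $[\cdot]$ is uniformly bounded. There is a constant $n$ such that, whp over $X$, every $K$ in the family has the following properties. Here $\xi_1,\dots,\xi_n$ are independent copies of $\xi$.*

*(a) Suppose that, with probability at least $1/2$ over the $\xi_i$, there are points $(h_i,z_i)\in K\cap\ker X_{\xi_i}$, with $h_i\in\mathbb R^D$, such that $\|(h_1,\dots,h_n)\|\le R\sqrt D$. Then $\omega(K)\ge\sqrt\delta\,\rho(K)-\varepsilon$.*

*(b) Suppose that, with probability at least $1/2$, there are $u_i\in\mathbb R^M$ with $X_{\xi_i}^Tu_i\in K$ and $\|(u_1,\dots,u_n)\|\le R\sqrt D$. Then $\omega(K)\ge\sqrt{1-\delta}\,\rho(K)-\varepsilon$.*

*Proof.* Let $K$ violate the conclusion of (a), and let $K^+$ be its closed $\varepsilon/4$-neighborhood in $[\cdot]$. Then $\omega(K^+)\le\sqrt\delta\rho(K^+)-\varepsilon/2+o(1)$. The radial projection of $K^+$ onto $\{[x]=\rho(K^+)\}$ lies in the convex hull of $K^+\cup\{0\}$, so its width is at most $\omega(K^+)+o(1)$. By Gordon's theorem, $\ker X_\xi$ misses $K^+$ whp. Since $s(X_\xi)\ge c$ whp, this gives $\|X_\xi x\|\ge c\varepsilon\sqrt D$ on $K$.

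Let $F$ be the infimum of $(\sum_i\|X_{\xi_i}(h_i,z_i)\|^2)^{1/2}$ over tuples in $K$ with $\|(h_1,\dots,h_n)\|\le R\sqrt D$. If there is no such tuple, there is nothing to prove. For fixed $n$, we have $F\ge c\varepsilon\sqrt{nD}$ whp. Hence, for a set of tuples $(\xi_i)$ of probability at least $3/4$, the median of $F$ over $X$ is at least this large.

The function $F$ is $R\sqrt D$-Lipschitz in $X$ for the Frobenius norm. For these tuples, Gaussian concentration gives $P_X(F=0)\le\exp(-c\varepsilon^2nM/R^2)$. By Fubini's theorem and Markov's inequality, the hypothesis of (a) holds with probability at most four times this bound. For large $n$, a union bound over the family proves (a).

For (b), apply Gordon's theorem to the row space of $X_\xi$, which has codimension $D+1-M$. Then repeat the argument with $F=\inf(\sum_i\operatorname{dist}(X_{\xi_i}^Tu_i,K)^2)^{1/2}$. ∎

### 3.2. Noise gain in primal form

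The over-determined case is standard, and we record it for comparison. By convexity of the penalty, $y\mapsto X\hat\alpha_\lambda(y)$ is 1-Lipschitz. The Gaussian Poincaré inequality gives $\operatorname{Cov}(X\hat\alpha_\lambda)\preceq\sigma^2I$. Hence $\operatorname{Cov}\hat\alpha_\lambda\preceq\sigma^2(X^TX)^{-1}$ when $X$ has full column rank, so the bridge estimate is never noisier than least squares.

### 3.3. Noise gain in dual form

For $\beta\in\mathbb R^M$, put $w=X^T\beta$, $W=\operatorname{diag}(|w_j|^r)$ and $G=XWX^T$. When $G$ is invertible, define
$$J(\beta)=WX^TG^{-1}.$$
The vector $h=J(\beta)y$ minimizes $\sum_jh_j^2/W_{jj}$ subject to $Xh=y$, with $h_j=0$ when $w_j=0$.

**Theorem 1.** *Let $X$ have rank $M<D$. For every $\lambda\ge0$, the gain $L$ is the Lipschitz constant of $\hat\alpha_\lambda$, and*
$$L=\sup_\beta\|J(\beta)\|\le\max_B\|X_B^{-1}\|, \tag{4}$$
*where $X_B$ ranges over the invertible $M\times M$ submatrices. Equality holds if all such square submatrices are invertible and $D\le2M-1$.*

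*Proof.* By the Cauchy–Binet formula, $J(\beta)$ is a convex combination of the matrices $X_B^{-1}$, padded with zero rows [14]. This gives the inequality.

The optimality conditions are
$$\hat\alpha_\lambda=\varphi(X^T\beta),\qquad y=\mu\beta+X\varphi(X^T\beta),\qquad\mu=\lambda k/2 .$$
For $\lambda>0$, the map $\beta\mapsto y$ is a $C^1$ diffeomorphism. On the dense set where $G$ is invertible, the Jacobian of $\hat\alpha_\lambda$ is
$$J(\beta)\,G\Big(G+\frac{\mu}{r+1}I\Big)^{-1}.$$
Its norm is at most $\|J(\beta)\|$, and it tends to $J(\beta)$ when $\beta$ is scaled to infinity. So the Lipschitz constant is $\sup\|J(\beta)\|$. For $\lambda=0$, the upper bound passes to the pointwise limit, and the inverse function theorem shows that each $J(\beta)$ is a Jacobian.

By the Poincaré inequality, $L$ is at most the Lipschitz constant. Letting $\sigma\to0$ at a point of differentiability gives the reverse inequality.

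Finally, if $D\le2M-1$, then $B^c$ has at most $M-1$ elements. By general position, some $\beta$ is orthogonal to exactly those columns. Then $J(\beta)$ is the padded matrix $X_B^{-1}$. ∎

**Theorem 2.** *For a Gaussian design, whp,*
$$D^{-C}\binom DM^{1/(1+\kappa g)}\le L\le D^{C}\binom DM^{1/(1+\kappa g)}. \tag{5}$$
*If $\gamma>2$, then $c\le L\le C$ whp.*

*Proof.* We work on the event of Lemma 1 in the deterministic steps. Since $XJ=I$, we always have $L\ge c$.

**Step 1: the case $\gamma>2$.** Let $\|\beta\|=1$. Let $T_1$ and $T_2$ index the $\lfloor M/2\rfloor$ and the $\lfloor D/2\rfloor$ largest $|w_j|$. Outside $T_1$, we have $|w_j|\le C/\sqrt D$. On $T_2$, we have $|w_j|\ge s(X_{T_2^c})/\sqrt D\ge c/\sqrt D$.

Compare $h=J(\beta)y$ with the least norm solution supported on $T_2$. Since $s(X_{T_2})\ge c$, this gives $\|h_{T_1^c}\|\le C\|y\|$. Since $s(X_{T_1})\ge c$, we also get $\|h_{T_1}\|\le C\|y\|$. Thus $L\le C$, and (5) follows.

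From now on $\gamma\le2$, so $g=o(D)$. Below, $A$ is a large constant, and the constants in $O(\cdot)$ do not depend on it.

**Step 2: structure of a large gain.** For $g=0$, the upper bound follows from (3), (4) and a union bound. Let $g\ge1$. Since $2^{D-g}/D\le\binom DM\le2^D$, it suffices to exclude $L>1/\tau$, where
$$\tau=D^{-A}2^{-D/(1+\kappa g)} .$$
If $L>1/\tau$, there are unit vectors $\beta,u$ such that $w=X^T\beta$, $v=X^Tu$ and $h=Wv$ satisfy $\|Xh\|<\tau\|h\|$. Then
$$c\|h\|^2\le\sum_j|w_j|^rv_j^2=u^TXh\le\tau\|h\|,$$
so $|w_j|^rv_j^2\le C\tau^2$ for all $j$.

Consider the solutions of $Xz=Xh$ in which each $z_j$ is a nonnegative multiple of $h_j$. They satisfy $\sum_j|v_jz_j|=u^TXh$, so they form a bounded polytope. Some vertex has norm at least $\|h\|$. After normalization, it is a unit vector $z$ supported on a set $B$ of size $M$, with $\|Xz\|\le\tau$ and $|v_jz_j|\le\tau$.

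Next consider the pointed cone of vectors $b$ such that each $x_j^Tb$ is a nonnegative multiple of $w_j$. The vector $\beta$ is a sum of at most $M$ vectors on its extreme rays, and one of them has norm at least $1/M$. Hence some $S$ of size $M-1$ satisfies $|x_j^Tn_S|\le M|w_j|$ for all $j$. In the same way, $u$ gives a set $T$. Replacing $w$ by $X^Tn_S$ and $v$ by $X^Tn_T$, we obtain
$$|w_j|^rv_j^2\le D^{O(1)}\tau^2,\qquad|v_jz_j|\le M\tau,\qquad |w_j|,|v_j|\le C. \tag{6}$$

Put $t=\tau^{1/(r+3)}$. For large $A$, (1) shows that $s(X_P)\le Dt$ forces $||P|-M|=O(g)$. Define
$$S^*=\{j:|w_j|\le t\},\qquad T^*=\{j:|v_j|\le t\},\qquad B^*=\{j:|z_j|>t\}.$$
The sets $S^*\supset S$ and $T^*\supset T$ therefore have size at most $M+O(g)$. Restricting $z$ to $B^*$ shows that $|B^*|\ge M-O(g)$. By (6), $S^*\cup T^*$ contains all indices and $B^*\subset T^*$.

It follows that $S\cap T$, $(S\cup T)^c$ and $B\,\triangle\,T$ have size $O(g)$. So there are at most $2^DD^{O(g)}$ possible triples $(S,T,B)$. Moreover, $|w^Tv|\le C\sqrt D\,t=o(1)$. As $c\le s(X)\le\|X\|\le C$, this gives $\|n_S\pm n_T\|\ge c$.

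Let $I$ consist of the first $g+1$ indices outside $S\cup T$, which exist since $D=2(M-1)+g+1$. The set $B_0=B\cap(S\cup I)$ has size $o(D)$, so $c\|z_{B_0}\|\le\tau+C\|z_{B\setminus B_0}\|$. Hence some $j_0\in B\setminus(S\cup I)$ has $|z_{j_0}|\ge c/\sqrt D$, and
$$\operatorname{dist}\big(x_{j_0},\operatorname{span}X_{B\setminus\{j_0\}}\big)\le D^{O(1)}\tau. \tag{7}$$

**Step 3: the upper bound.** Put $\Pi_w=\prod_{j\in I}|w_j|$ and $\Pi_v=\prod_{j\in I}|v_j|$. By (6), $|w_j||v_j|^\kappa\le D^{O(1)}\tau^\kappa$. According as $\Pi_v\le\tau$ or $\Pi_v>\tau$, we obtain
$$\text{(i)}\quad\Pi_w\Pi_v\le D^{O(g)}\tau^{1+\kappa g},\qquad\text{or}\qquad\text{(ii)}\quad\Pi_w\le D^{O(g)}\tau^{\kappa g}.$$
If $Z\in\mathbb R^m$ has density at most $D^{O(m)}$ and $x\ge e^{-D^2}$, then
$$P\Big(\max_i|Z_i|\le C,\ \prod_i|Z_i|\le x\Big)\le D^{O(m)}x. \tag{8}$$
This is Markov's inequality for the negative moment of order $1-D^{-2}$.

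Fix $(S,T,B,j_0)$. Given $X_{S\cup T}$ with $\|n_S\pm n_T\|\ge c$, the pairs $(w_j,v_j)$, $j\in I$, are independent with densities at most $CD$. So (8) bounds the probability in case (i) by $D^{O(g)}\tau^{1+\kappa g}$.

In case (ii), the condition on $w$ involves only $X_{S\cup I}$, and has probability at most $D^{O(g)}\tau^{\kappa g}$. Given all columns other than $x_{j_0}$, the event (7) has probability at most $D^{O(1)}\tau$. The same bound results. The total probability is at most
$$2^DD^{O(g)}\tau^{1+\kappa g}=D^{O(g)-A(1+\kappa g)},$$
which tends to zero for large $A$.

**Step 4: a second moment argument.** Now let $g\ge0$ and $\tau=D^A\binom DM^{-1/(1+\kappa g)}$. We may assume $\tau\le1/D$, since otherwise $L\ge c$ gives the lower bound in (5).

Let $I$ consist of the last $g+1$ indices, and let $T$ be an $(M-1)$-subset of the others. When $g\ge1$, let $S=(T\cup I)^c$, which also has size $M-1$. Define $E_T$ to be the event that $\sqrt M|x_D^Tn_T|\le\tau$ and that, for all $j\in I\setminus\{D\}$,
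$$\sqrt M|x_j^Tn_T|\le\tau\quad(\text{if }\kappa=1),\qquad \sqrt M|x_j^Tn_S|\le D^{-A_0}\tau^\kappa\quad(\text{if }\kappa<1).$$
The constant $A_0\ge1$ is chosen in Step 5, independently of $A$. Given $X_{I^c}$, the event $E_T$ has a constant probability $p\ge D^{-O(g+1)}\tau^{1+\kappa g}$.

Choose greedily a family $\mathcal F$ of sets $T$ with pairwise $|T\setminus T'|\ge4(g+1)$ and $|\mathcal F|\ge\binom DMD^{-O(g+1)}$. For large $A$, we have $|\mathcal F|p\to\infty$. Since $\tau\le1$, we also have $|\mathcal F|\ge\binom DM^{1/2}\ge e^{cD}$.

Let $m=|T\setminus T'|$. Given the common columns, $n_T$ and $n_{T'}$ are independent uniform directions in a space of dimension $m+1$. Their inner product $\theta$ therefore satisfies $1-\theta^2\sim\mathrm{Beta}(m/2,1/2)$. The same holds for $n_S$ and $n_{S'}$. Bounding each bivariate Gaussian density by its maximum and using Hölder's inequality, we get
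$$\frac{P(E_T\cap E_{T'})}{p^2}\le(1+o(1))\,E(1-\theta^2)^{-(g+1)/2}\le(1+o(1))\Big(1-\frac{g+2}m\Big)^{-1/2}.$$
The last step uses $\sqrt{x-1/2}\le\Gamma(x+1/2)/\Gamma(x)\le\sqrt x$.

This bound is $O(1)$ on distinct pairs in $\mathcal F$, and it is $1+o(1)$ when $m\ge\sqrt{(g+1)D}$. Each $T$ has only $e^{o(D)}$ neighbors with smaller $m$. By Chebyshev's inequality, $(1+o(1))|\mathcal F|p$ of the events $E_T$ occur whp.

**Step 5: the lower bound.** Suppose $E_T$ occurs. If $g=0$, then $s(X_{T\cup\{D\}})\le\tau$, and Theorem 1 gives $L\ge1/\tau$. If $g\ge1$, put $h=J(n_S)n_T$. It is supported on $T\cup I$, so
$$1=n_T^TXh=\sum_{j\in I}(x_j^Tn_T)h_j. \tag{9}$$
For $\kappa=1$, this gives $\|h\|\ge1/\tau$.

Let $\kappa<1$ and $B=T\cup\{D\}$. Conditioning on $E_T$ leaves the law of $X_{I^c}$ unchanged. By (3) and the one-dimensional Gaussian density bound, the following hold with conditional probability $1-o(1)$:
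$$|x_D^Tn_T|\ge\tau D^{-2},\qquad s(X_T)\ge D^{-2},\qquad|x_j^Tn_S|\ge D^{-3}\quad(j\in B).$$
For $j=D$, we use that $n_S$ and $n_T$ are independent, and hence nearly orthogonal. By Markov's inequality and Step 4, whp some $T$ satisfies $E_T$ and all three conditions.

The first two conditions give $\|X_B^{-1}\|\le D^{O(1)}/\tau$. Comparing $h$ with $X_B^{-1}n_T$ and using the third condition gives $\sum_jh_j^2/W_{jj}\le D^{O(1)}\tau^{-2}$. For $j\in I\setminus\{D\}$, we have $W_{jj}\le D^{-A_0r}\tau^2$, because $\kappa r=2$. So $|h_j|\le D^{-2}$ for these $j$ once $A_0$ is large. Now (9) yields $|h_D|\ge1/(2\tau)$, which proves (5). ∎

**Remark 1.** The transition at $k=4/3$ has a simple reading. Each surplus column can be neutralized in two ways. It can lie within $\tau$ of a common hyperplane, at a cost $\tau$ in probability. Alternatively, it can receive a weight below $\tau^2$, at a cost $\tau^{2/r}$. The second way is cheaper exactly when $k<4/3$.

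### 3.4. Variance at a fixed noise level

**Theorem 3.** *Let $X$ be a Gaussian design and $\nu=4k/(k+2)$. For each fixed $\sigma\in(0,1]$, whp,*
$$c\sigma^2\le\mathcal V(\sigma)\le C\sigma^2\quad\text{if }\gamma>2,\qquad\qquad c\sigma^\nu\le\mathcal V(\sigma)\le C\sigma^\nu\quad\text{if }1<\gamma<2 .$$
*The constants do not depend on $\sigma$. The upper bound $C\sigma^\nu$ also holds for $\gamma=2$.*

*Proof.* Work on the event of Lemma 1, with $[\alpha_*]\le1$. Write $\alpha=\hat\alpha_0(y)$ and $w=\varphi^{-1}(\alpha)=X^T\beta$. Bars denote means over $\xi$. Put
$$h=\alpha-\bar\alpha,\qquad u=\beta-\bar\beta,\qquad v=w-\bar w=X^Tu,$$
so that $Xh=\sigma\xi$. Define
$$V=E[h]^2,\qquad U=E[v]^2,\qquad H=E\langle h,v\rangle=\sigma E\langle u,\xi\rangle,$$
$$N=E[\alpha]_k^k=E[w]_q^q=H+\langle\bar\alpha,\bar w\rangle .$$
Thus $\mathcal V(\sigma)=\sup V$. The relation $Xh=\sigma\xi$ gives $V\ge c\sigma^2$. Together with Theorem 2, this settles $\gamma>2$.

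**Step 1: regularity.** Comparison with the least norm solution gives $[\alpha]_k\le C[y]$, and then (2) gives $[\alpha]\le C[y]$. For two responses $y,y'$, let
$$\Delta=\langle\alpha-\alpha',w-w'\rangle=\langle y-y',\beta-\beta'\rangle .$$
In each coordinate, $(\alpha_j-\alpha_j')(w_j-w'_j)$ is at least $c|w_j-w_j'|^q$, and at least $c(\alpha_j-\alpha_j')^2(|\alpha_j|+|\alpha_j'|)^{k-2}$. With the Cauchy–Schwarz inequality and (2), this yields
$$[w-w']_q^q\le C\Delta,\qquad[\alpha-\alpha']^2\le C[y-y']^2+C\Delta([y]+[y'])^{2-k}. \tag{10}$$
Since $[\beta-\beta']\le C[w-w']_q$, we also get $\Delta\le C[y-y']^k$. In particular, $V,U,H,N,[\bar\alpha]$ and $[\bar w]$ are bounded. Taking independent noise vectors in (10) gives
$$U\le CH^{2/q},\qquad V\le C(\sigma^2+H)+o(1). \tag{11}$$

Consider any of the quantities $[\alpha]_k^k$, $[h]^2$, $[v]^2$, $[h_S]_k$ and $\langle u,\xi\rangle$, or an inner product of $h$, $v$ or $u$ with a fixed vector of bounded $[\cdot]$-norm. By (10), such a function $\Psi$ satisfies
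$$|\Psi(\xi)-\Psi(\xi')|\le C(1+[\xi]+[\xi'])^C[\xi-\xi']^c .$$
Gaussian isoperimetry then gives $E|\Psi-E\Psi|=o(1)$, uniformly in the signal and in designs satisfying Lemma 1.

For independent copies, it follows that $\langle h_i,h_l\rangle$ and $\langle u_i,u_l\rangle$ tend to zero in probability when $i\ne l$. So the operator norm conditions of Lemma 2 hold whp, with $R$ independent of $n$. Note also that
$$(h,-\sigma\sqrt M)\in\ker X_\xi,\qquad X_\xi^Tu=(v,\ u^T\xi/\sqrt M). \tag{12}$$

**Step 2: the upper bound.** If $H\le\sigma^\nu$, then (11) suffices. Assume $H>\sigma^\nu$, and put $t=\delta\sigma^2/H\le1$.

Fix $\eta>0$. For a parameter vector $\pi=(\bar\alpha,\bar w,N,V,U,H)$, let $K_\pi$ be the set of points $(h,-\sigma\sqrt M)$ with
$$[\bar\alpha+h]_k^k\le N+\eta,\qquad|\langle h,\bar w\rangle|\le\eta,\qquad|[h]^2-V|\le\eta .$$
Let $K_\pi'$ be the set of points $(v,z)$ with
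$$[\bar w+v]_q^q\le N+\eta,\qquad|\langle\bar\alpha,v\rangle|\le\eta,\qquad|[v]^2-U|\le\eta,\qquad\Big|\frac z{\sqrt D}-\frac H{\sigma\sqrt\delta}\Big|\le\eta .$$
Consider all parameter vectors within the bounds of Step 1 that satisfy $N=H+\langle\bar\alpha,\bar w\rangle$ and $H>\sigma^\nu$. Partition them into $e^{O_\eta(D)}$ cells of diameter at most $\eta$, measuring vectors by $[\cdot]$. For each cell, let $K$ and $K'$ be the unions of the sets $K_\pi$ and $K_\pi'$. This family is deterministic.

By Step 1 and (12), Lemma 2 applies to the cell containing the parameters of any given signal. Write $\epsilon_1$ for error terms that tend to zero as $D\to\infty$ and then $\eta,\varepsilon\to0$, uniformly in the signal. We obtain
$$\omega(K)\ge\sqrt\delta\,a-\epsilon_1,\qquad\omega(K')\ge\sqrt{1-\delta}\,b-\epsilon_1,$$
where $a^2=V+\delta\sigma^2$ and $b^2=U+H^2/(\delta\sigma^2)$.

For any points of $K$ and $K'$, Hölder's inequality gives $\langle\bar\alpha+h,\bar w+v\rangle\le N+O(\eta)$, with the barred vectors taken from the respective parameters. Expanding the left side gives $\langle h,v\rangle\le H+O(\eta)$. The last coordinate contributes only $o(1)$ to a width. Therefore
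$$\omega(K)+t\,\omega(K')=\omega(K+tK')\le\sqrt{V+t^2U+2tH}+\epsilon_1=\sqrt{a^2+t^2b^2}+\epsilon_1,$$
where the last equality uses the choice of $t$. Thus
$$\sqrt\delta\,a+\sqrt{1-\delta}\,tb\ge\sqrt{a^2+t^2b^2}-\epsilon_1 .$$
The Cauchy–Schwarz inequality is nearly an equality here, which forces $(1-\delta)a^2=\delta t^2b^2+\epsilon_1$. In other words,
$$(1-\delta)(V+\delta\sigma^2)=\delta^2\sigma^2+\delta^3\sigma^4\,\frac U{H^2}+\epsilon_1. \tag{13}$$
By (11), $U/H^2\le CH^{-2/k}\le C\sigma^{-2\nu/k}$. Since $4-2\nu/k=\nu$, a sufficiently small choice of $\eta$ and $\varepsilon$ gives $V\le C\sigma^\nu$.

**Step 3: a signal for the lower bound.** Let $1<\gamma<2$, $T=\{1,\dots,M\}$ and $S=T^c$. Given $X_S$, the space
$$\mathcal Y=\{X_T^T\beta:X_S^T\beta=0\}$$
is the row space of a $(2M-D)\times M$ Gaussian matrix. Applying (2) to that matrix gives $\|x\|\le C\|x\|_1/\sqrt M$ on $\mathcal Y^\perp$ whp. By duality, every $f\in\mathbb R^M$ is within $\ell_\infty$ distance $C\|f\|/\sqrt M$ of $\mathcal Y$.

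A rescaled row $w^0\in\mathcal Y$ has independent standard Gaussian entries. For a small constant $\eta_0$, put $f_j=\eta_0\operatorname{sgn}(w_j^0)$ if $|w^0_j|<\eta_0$, and $f_j=0$ otherwise. Whp $\|f\|/\sqrt M\le\eta_0^{3/2}$, so $f$ is within $\ell_\infty$ distance $\eta_0/2$ of a point of $\mathcal Y$. Adding that point to $w^0$ gives $w^1\in\mathcal Y$ with
$$\eta_0/2\le|w_j^1|\le|w^0_j|+2\eta_0 .$$
Extend $w^1$ by zero on $S$, and take $\alpha_*=c\,\varphi(w^1)$. Whp $[\alpha_*]\le1$. The signal vanishes on $S$, its entries on $T$ are bounded away from zero, and $\varphi^{-1}(\alpha_*)$ lies in the row space of $X$.

Consequently, $z=\alpha-\alpha_*$ minimizes
$$\sum_j\Big(|\alpha_{*j}+z_j|^k-|\alpha_{*j}|^k-k\varphi^{-1}(\alpha_{*j})z_j\Big)\quad\text{subject to }Xz=\sigma\xi .$$
All terms are nonnegative. They equal $|z_j|^k$ on $S$, and are at most $Cz_j^2$ on $T$.

Put $\tau=\sigma^{2-\nu}$. As a competitor, take the solution $\tilde z$ of the same constraint that minimizes $\|\tilde z_T\|^2+\tau^{-2}\|\tilde z_S\|^2$. The mean of this minimum is $\sigma^2\operatorname{tr}(X_TX_T^T+\tau^2X_SX_S^T)^{-1}$. The matrix being inverted has eigenvalues at least $c\tau^2$. By the Marchenko–Pastur theorem [15], the trace divided by $M$ converges in probability to the positive solution $m$ of
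$$1=\frac m{1+m}+(\gamma-1)\frac{\tau^2m}{1+\tau^2m}.$$
This equation gives $(\gamma-1)\tau^2m^2\le1+\tau^2m$, so $m\le C/\tau$. Hence
$$E[\alpha_S]_k^k\le CE[\tilde z_T]^2+\big(E[\tilde z_S]^2\big)^{k/2}\le C\sigma^2/\tau+C(\sigma^2\tau)^{k/2}\le C\sigma^\nu .$$
By Jensen's inequality and Step 1, $[h_S]_k\le C\sigma^{\nu/k}$ whp over $\xi$.

**Step 4: the lower bound.** Apply Lemma 2(a) to the sets
$$K=\big\{(h,-\sigma\sqrt M):\ |[h]^2-V'|\le\eta,\ [h_S]_k\le C\sigma^{\nu/k}\big\},$$
where $V'$ ranges over a finite grid of mesh $\eta/2$. Take $V'$ nearest to $V$. Using the Cauchy–Schwarz inequality on the $M$ coordinates in $T$, and Hölder's inequality on $S$, we have
$$\omega(K)\le\sqrt{\delta V}+C\sigma^{\nu/k}+\epsilon_1 .$$
The lemma gives $\omega(K)\ge\sqrt{\delta(V+\delta\sigma^2)}-\epsilon_1$. For small $\eta$ and $\varepsilon$, it follows that
$$\frac{\delta\sigma^2}{2\sqrt{V+\delta\sigma^2}}\le\sqrt{V+\delta\sigma^2}-\sqrt V\le C\sigma^{\nu/k}.$$
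Thus $V+\delta\sigma^2\ge c\sigma^{4-2\nu/k}=c\sigma^\nu$. Since also $V\ge c\sigma^2$, the proof is complete. ∎

**Remark 2.** For several outputs fitted separately, as in one-hot classification, the estimate is a stack of single-output estimates. Its Lipschitz constant in the Frobenius norm is again $L$.

## 4. Case Studies

**A system with two samples.** Let $X$ have columns $(1,0)^T$, $(1,\epsilon)^T$ and $(0,1)^T$, with $\epsilon>0$. Since $XX^T\succeq I$, ridge regression has gain at most 1. Theorem 1 gives $L\ge1/\epsilon$ for every $k\in(1,2)$ and every $\lambda\ge0$. The gain is therefore discontinuous at $k=2$ when $\epsilon<1$.

**Gaussian systems.** The table evaluates Theorems 2 and 3 at several exponents, including the setting $k=1.05$ used in [2]. The gains are given up to polynomial factors.

| $k$ | $\mathcal V(\sigma)$ for $1<\gamma<2$ | $L$ at $D=2M-1$ | $L$ at $D=2M$ | $L$ at $D=2M+1$ |
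|---|---|---|---|---|
| $1.05$ | $\sigma^{84/61}$ | $4^M$ | $4^{19M/21}$ | $4^{19M/23}$ |
| $1.2$ | $\sigma^{3/2}$ | $4^M$ | $4^{2M/3}$ | $4^{M/2}$ |
| $4/3$ | $\sigma^{8/5}$ | $4^M$ | $4^{M/2}$ | $4^{M/3}$ |
| $1.5$ | $\sigma^{12/7}$ | $4^M$ | $4^{M/2}$ | $4^{M/3}$ |
| $2$ (ridge) | $\sigma^2$ | $O(1)$ | $O(1)$ | $O(1)$ |

## 5. Conclusion

The worst-case variance of under-determined bridge regression has been determined for Gaussian designs and all $1<k<2$. Above two features per sample, the estimate is as stable as ridge regression up to a constant. Below that ratio, the noise gain is exponential, and the variance of the interpolating estimate at a fixed noise level has order $\sigma^{4k/(k+2)}$. These statements concern the worst signal for the given design. At $\gamma=2$, the gain has been found up to a polynomial factor, while only the upper bound has been proved for the exponent of the fixed-noise variance.
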